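# Generic Optimality Conditions for Generalized Semi-Infinite Programs with Lower Level Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized semi-infinite programs in $n$ variables whose index set is cut out of a ball in $\mathbb R^m$ by $p\le m$ equations and $l$ inequalities. Put $q=m-p$ and $s=q-l$. For semialgebraic $C^2$ data and a generic polynomial perturbation, we prove that the reduction ansatz and the KKT conditions hold at every local minimizer whose active indices lie inside the ball. This is shown for $p\le1$ in all dimensions, for $n\le q+4$, and for $s\ge1$ with $n\le\min\{q\sqrt s,s^2/2\}$. Conversely, for every $p\ge3$ there are, in suitable dimensions, $C^2$-open sets of problems with a partially calm local minimizer that is not a KKT point. If $s\ge\max\{1,(2q)^{2/3}\}$, $p\ge\sqrt s+3$ and $l\ge4\sqrt s+3$, the least $n$ for which KKT can fail on an open set lies between $q\sqrt s$ and $(\sqrt s+3)(q+3)$.

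## 1. Introduction

A generalized semi-infinite program (GSIP) with lower level equations is the problem
$$\min f(x)\quad\text{s.t.}\quad x\in M:=\{x\in\mathbb R^n\mid g(x,y)\le0\ \text{ for all } y\in Y(x)\},\tag{1}$$
where $Y(x):=\{y\in\Omega\mid h(x,y)=0,\ v(x,y)\le0\}$. Here $\Omega\subset\mathbb R^m$ is a closed ball about the origin, $h$ has $p\le m$ components, and $v$ has $l$ components. We write
$$q:=m-p,\qquad s:=q-l,\qquad \phi(x):=\sup\{g(x,y)\mid y\in Y(x)\}.$$
The ball only serves to bound the index sets. A feasible point is called *inner* if none of its active indices lies on the boundary of $\Omega$.

Hettich and Still [1] derived optimality conditions under the *reduction ansatz*, which requires every active index to be a nondegenerate maximizer of the lower level problem. Jongen, Rückmann, and Stein [2] proved a Fritz John (FJ) condition without any constraint qualification. Chen and Chen [3] treated Lipschitz data. They assume either that $Y$ is Lipschitz-like, or partial calmness in the sense of [4] together with pointedness of the normal cone to the graph of $Y$.

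Such assumptions are hard to check, so one wants to know whether the resulting multiplier rules hold for typical problems. Lower level regularity at *every* $x$ is not typical [5]. Nevertheless, for index sets described by inequalities, Günzel, Jongen, and Stein [6] showed that a symmetric reduction ansatz holds generically at local minimizers. A symmetric Mangasarian–Fromovitz qualification is also generic in that setting [7, 8].

Equations arise whenever the index contains state variables [9], and they are not covered by this theory. A regular equation puts a line into the normal cone that [3] requires to be pointed. A singular equation makes the FJ condition void. For example, let $h=y^2+x_2y+x_1$ and $g=y$. At $x=0$ both $\gamma$ and $-\gamma$ are multipliers of $h$, so the FJ condition holds for every $f$. Small perturbations do not remove this point.

In this paper we ask whether such singular indices can occur stably at minimizers, and whether they destroy the KKT conditions. We prove the following.

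* For semialgebraic $C^2$ data under generic polynomial perturbations, the reduction ansatz and KKT hold at all inner local minimizers if $p\le1$, whatever $n$, $m$, and $l$ are. The same is true for any $p$ if $n\le q+4$, or if $s\ge1$ and $n\le\min\{q\sqrt s,s^2/2\}$ (Theorem 7).
* For every $p\ge3$ and suitable $n,m,l$, KKT fails on a $C^2$-open set of problems, at a partially calm minimizer (Theorem 12).
* If $s\ge\max\{1,(2q)^{2/3}\}$, $p\ge\sqrt s+3$, and $l\ge4\sqrt s+3$, the transition occurs at $n=q\sqrt s\,(1+O(s^{-1/2}))$ (Corollary 15).

The case $p=2$ with large $n$ is not settled here.

The proof of the first result does not pass through a constraint qualification that holds at all feasible points. It uses an idea of Drusvyatskiy, Ioffe, and Lewis [10]: generic minimizers occur only where the normal bundle of a constraint set has full dimension. We combine this with the monotonicity of $M$ in $g$ and $v$, and with the second-order multipliers of Arutyunov [11, 12]. The counterexample is built from a quadratic map which has no nontrivial zero on a convex cone, but acquires a zero under every affine perturbation outside a pointed set.

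## 2. Preliminaries

All data are of class $C^2$. Put $\sigma=(\sigma_0,\dots,\sigma_l):=(g,-v)$ and $F:=(h,\sigma)$. For $\mu=(\gamma,\alpha)\in\mathbb R^p\times\mathbb R^{l+1}$ let $L(x,y,\mu):=\langle\mu,F(x,y)\rangle$. Define
$$Z(x):=\{y\in\Omega\mid h(x,y)=0,\ \sigma(x,y)\ge0\}.$$
For $x\in M$ this is the set of active indices, and $Z(x)=\emptyset$ implies $x\in M$.

At $y\in Z(x)$ we write $I:=\{i\mid\sigma_i(x,y)=0\}$. For $J\subset I$ we put
$$A_J:=D_y(h,\sigma_J),\qquad K_J:=\ker A_J,\qquad K:=\ker D_yh.$$
The *corank* of a matrix is its number of rows minus its rank.

An *FJ multiplier* at $y$ is a vector $\mu\ne0$ with $\alpha\ge0$, $\alpha_i=0$ for $i\notin I$, and $\nabla_yL=0$. If $x\in M$ is inner, each $y\in Z(x)$ maximizes $g(x,\cdot)$ over $Y(x)$. Hence $0\in I$ and $y$ has an FJ multiplier. We call $x$ a *KKT point* if
$$\nabla f(x)+\sum_j\nabla_xL(x,y^j,\mu^j)=0\tag{2}$$
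for finitely many $y^j\in Z(x)$, possibly none, with FJ multipliers $\mu^j$.

**Definition 1.** An active index is *nondegenerate* if $A_I$ has corank one and there is an FJ multiplier with $\alpha_i>0$ for all $i\in I$ and with $\nabla^2_{yy}L$ negative definite on $K_I$. We then normalize $\alpha_0=1$. The *reduction ansatz* holds at $x$ if $Z(x)$ is finite and all its points are nondegenerate.

Nondegeneracy amounts to linear independence, strict complementarity, and second-order sufficiency in the lower level problem.

**Proposition 2** (see [1]). *Let the reduction ansatz hold at an inner point $\bar x\in M$, with active indices $y^j$ and multipliers $\mu^j$. Near $\bar x$, the set $M$ is given by inequalities $\phi_j(x)\le0$, where $\phi_j$ is $C^1$, $\phi_j(\bar x)=0$, and $\nabla\phi_j(\bar x)=\nabla_xL(\bar x,y^j,\mu^j)$.*

The next definition and the penalty argument after it follow Arutyunov [11, 12].

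**Definition 3.** An FJ multiplier is *admissible* if $\nabla^2_{yy}L$ is negative semidefinite on a subspace of $K_I$ of dimension at least $m-p-|I|+1$.

The admissible multipliers of norm one form a compact set. A cone is *pointed* if no finite sum of its nonzero elements vanishes. If the cone of admissible multipliers is pointed, separation gives a vector $\zeta$ with $\langle\mu,\zeta\rangle<0$ for all admissible $\mu$.

**Lemma 4.** *Let $F=(h,\sigma)$ and $\delta$ be $C^2$ maps of $y$ alone. Suppose that $y_0$ is the only solution of $h=0$, $\sigma\ge0$ in a closed ball $B$ about $y_0$, and that $I\ne\emptyset$. If $\langle\mu,\delta(y_0)\rangle<0$ for all admissible $\mu$, then the system belonging to $F+t\delta$ has no solution in $B$ for small $t>0$.*

*Proof.* Choose $\theta>0$ such that $\langle\mu,\delta(y_0)\rangle+\theta\sum_i\alpha_i<0$ for all admissible $\mu$ of norm one. Write $F+\tau\delta=(h^\tau,\sigma^\tau)$, and suppose that solutions exist for a sequence $t\downarrow0$. For each such $t$, minimize
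$$\tau+N|h^\tau(y)|^2+N\sum_i\big(\theta(t-\tau)-\sigma_i^\tau(y)\big)_+^3$$
over $(\tau,y)\in[0,2t]\times B$. The minimum is at most $t$. No point of $B$ has $h=0$ and $\sigma\ge\theta t$, so for $N=N(t)\ge1$ large the minimizer has $0<\tau\le t$. Moreover, $y\to y_0$ as $t\to0$.

Put $\gamma=-2Nh^\tau$, $\alpha_i=3N(\theta(t-\tau)-\sigma^\tau_i)_+^2$, and $J=\{i\mid\alpha_i>0\}$. Stationarity gives
$$\nabla_y\langle\mu,F+\tau\delta\rangle=0,\qquad\langle\mu,\delta(y)\rangle+\theta\sum_i\alpha_i=1.$$
Thus $\mu\ne0$, and the kernel of $D_y(h^\tau,\sigma^\tau_J)$ has dimension at least $m-p-|J|+1$. By the second-order condition, $\nabla^2_{yy}\langle\mu,F+\tau\delta\rangle$ is negative semidefinite on this kernel.

Normalize $\mu$ and pass to a subsequence along which $J$ is constant and $\mu$ and the kernels converge. Then $J\subset I$. Intersecting the limit subspace with $\ker\nabla\sigma_i(y_0)$ for $i\in I\setminus J$ shows that the limit multiplier is admissible. It satisfies $\langle\mu,\delta(y_0)\rangle+\theta\sum_i\alpha_i\ge0$, a contradiction. ∎

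*Definable* means semialgebraic or, more generally, definable in a fixed o-minimal structure on the real field. Sets described by first-order formulas in definable sets are definable. A property is *generic* if it holds outside a definable set of lower dimension. Such a set is nowhere dense and has measure zero.

**Proposition 5** (see [13, 14]).

(i) *A definable set-valued map with nonempty values has a definable selection.*

(ii) *A definable set is a finite disjoint union of definable $C^1$ manifolds, on each of which finitely many given definable maps are $C^1$ and of constant rank.*

(iii) *Definable maps do not increase dimension, and injective ones preserve it. If the fibers of a definable map have dimension at most $e$, the dimension of its domain exceeds that of its image by at most $e$.*

(iv) *For a definable $C^1$ map between definable manifolds, a generic value is regular.*

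From now until Theorem 12 the data are definable. Let $\Pi$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^{p+l+1}$ of degree at most $D$, where $D\ge\max\{n,2\}$ is fixed. For $(c,\pi)\in\mathbb R^n\times\Pi$, let $P(c,\pi)$ be problem (1) with objective $f(x)+\langle c,x\rangle$ and with $F(x,y)+\pi(y)$ in place of $F$. The symbols $h,\sigma,L,Z$ refer to the perturbed data.

Elements of $\Pi$ take arbitrary values at any $n+1$ points. They can also vanish at any $n$ points while having an arbitrary derivative at one of them.

**Proposition 6.** *For generic $\pi$ the following holds at every $x$. Let $y^j$ be distinct points with $h(x,y^j)=0$. Let $\mu^j\ne0$ satisfy $\nabla_yL(x,y^j,\mu^j)=0$ and $\alpha^j_i\sigma_i(x,y^j)=0$ for all $i$. Then the vectors $\nabla_xL(x,y^j,\mu^j)$ are linearly independent. In particular, there are at most $n$ such points.*

*Proof.* It suffices to consider $k\le n+1$ points and fixed index sets $J_1,\dots,J_k$. By interpolation, the map
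$$(x,y^1,\dots,y^k,\pi)\mapsto\big((h,\sigma_{J_j})(x,y^j)\big)_{j\le k}$$
is a submersion where the $y^j$ are distinct. Apply Proposition 5(iv) to the projection of its zero set onto $\Pi$. For generic $\pi$, the map is a submersion in $(x,y^1,\dots,y^k)$ at all its zeros. A linear relation among the vectors $\nabla_xL$ would contradict this. ∎

Finally, the regular normal cone [15] to a set $A$ at $\omega\in A$ is
$$\widehat N_A(\omega):=\{\omega^*\mid\langle\omega^*,\omega'-\omega\rangle\le o(|\omega'-\omega|)\ \text{ for }\omega'\in A\}.$$

## 3. Main Results

We begin with the positive result.

**Theorem 7** (generic reduction and KKT conditions). *Let $f,g,h,v$ be definable and $C^2$. Assume one of the following:*

(a) $p\le1$;

(b) $n\le q+4$;

(c) $s\ge1$ *and* $n\le\min\{q\sqrt s,\ s^2/2\}$.

*Then, for generic $(c,\pi)$, every inner local minimizer $\bar x$ of $P(c,\pi)$ satisfies the reduction ansatz with at most $n$ active indices $y^j$. There are unique $\lambda_j\ge0$ such that*
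$$\nabla f(\bar x)+c+\sum_j\lambda_j\nabla_xL(\bar x,y^j,\mu^j)=0.$$

For $p=0$ this is a definable counterpart of the result in [6].

Let $\mathcal M$ be the set of pairs $\omega=(x,\pi)$ such that $x$ is feasible for the perturbation $\pi$, and write $\widehat N:=\widehat N_{\mathcal M}$. Let $\mathcal M_0$ consist of the pairs for which $x$ is inner and $\pi$ has the property in Proposition 6. On $\mathcal M_0$ the set $Z(x)$ has at most $n$ points.

If $S\subset\mathcal M$ is a $C^1$ manifold, then $\widehat N(\omega)\perp T_\omega S$. We call $\omega\in S$ *sharp* if every vector orthogonal to $\widehat N(\omega)$ is tangent to $S$.

**Proposition 8.** *Let $S\subset\mathcal M$ be a definable $C^1$ manifold without sharp points. For generic $(c,\pi)$, no local minimizer $\bar x$ of $P(c,\pi)$ has $(\bar x,\pi)\in S$.*

*Proof.* At each $\omega\in S$, the cone $\widehat N(\omega)$ spans a proper subspace of $(T_\omega S)^\perp$. Hence
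$$\mathcal G:=\{(\omega,\omega^*)\mid\omega\in S,\ \omega^*\in\widehat N(\omega)\}$$
has dimension less than $n+\dim\Pi$.

Suppose the assertion fails. By Proposition 5, on some open set of parameters there are definable $C^1$ maps $\bar x(c,\pi)$ and $\rho(c,\pi)>0$ such that $(\bar x,\pi)\in S$ and $\bar x$ solves $P(c,\pi)$ within distance $\rho$. Let $V(c,\pi):=f(\bar x)+\langle c,\bar x\rangle$.

Fix $(c,\pi)$. By continuity of $\bar x$ and $\rho$, every $(x,\pi')\in\mathcal M$ near $(\bar x,\pi)$ satisfies
$$V(c,\pi')\le f(x)+\langle c,x\rangle,$$
with equality at $(\bar x,\pi)$. Therefore $(-\nabla f(\bar x)-c,\nabla_\pi V)\in\widehat N(\bar x,\pi)$. The point and this normal determine $(c,\pi)$. We have obtained a definable injection of an open subset of $\mathbb R^n\times\Pi$ into $\mathcal G$, which is impossible. ∎

To use Proposition 8 we need vectors orthogonal to $\widehat N$. Call $y\in Z(x)$ *removable* if there is $\zeta\in\mathbb R^{p+l+1}$ with the following property. Whenever $\delta\in\Pi$ and $\delta(y)$ is a positive multiple of $\zeta$, some neighborhood of $y$ is disjoint from the set $Z(x)$ of the perturbation $\pi+t\delta$ for all small $t>0$. This is a definable condition.

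**Lemma 9.** *Let $\omega=(x,\pi)\in\mathcal M_0$ and $\delta=(\delta_h,\delta_\sigma)\in\Pi$. Then $(0,\delta)\perp\widehat N(\omega)$ in each of the following cases.*

(i) *We have $\delta_h=0$, and each $y\in Z(x)$ has an index set $J$ such that $\delta_{\sigma,J}(y)=0$ and the system $h=0$, $\sigma_J>0$ has no solution near $y$.*

(ii) *All points of $Z(x)$ are removable, and $\delta$ vanishes on $Z(x)$.*

*In particular, (i) applies whenever $\delta_h=0$ and $\delta_\sigma$ vanishes on $Z(x)$.*

*Proof.* In case (i), let $\zeta\in\Pi$ be the constant with $h$-components $0$ and $\sigma$-components $-1$. In case (ii), let $\zeta\in\Pi$ interpolate the vectors given by removability.

Fix $\varepsilon>0$. For small $t>0$, the system belonging to $\pi+t(\delta+\varepsilon\zeta)$ has no solution near $Z(x)$. Indeed, in case (i) a solution would satisfy $h=0$ and $\sigma_J>0$ for the data $\pi$, and in case (ii) this is the definition. By compactness it has no solution elsewhere in $\Omega$, so $x$ remains feasible.

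Thus $\langle\omega^*,(0,\delta+\varepsilon\zeta)\rangle\le0$ for $\omega^*\in\widehat N(\omega)$. Let $\varepsilon\to0$ and apply the same argument to $-\delta$. For the last statement take $J=\{0,\dots,l\}$ and use the feasibility of $x$. ∎

Linear functionals on $K$ are *in general position* if any $\dim K$ or fewer of them are linearly independent. The next result needs no assumption on the dimensions.

**Proposition 10.** *For generic $(c,\pi)$, let $\bar x$ be an inner local minimizer, and let $y\in Z(\bar x)$ satisfy $\operatorname{rank}D_yh<p$. Then the restrictions of $\nabla_y\sigma_i$, $i\in I$, to $K$ are in general position.*

*Proof.* Consider the pairs in $\mathcal M_0$ that have an active index violating the assertion. Partition this set into $C^1$ manifolds $S$ with two properties:

* there is a continuous choice $y(\omega)$ of such an index, with constant $I$;
* the projection $(x,\pi)\mapsto(x,\pi_h)$ has constant rank on $S$, where $\pi_h$ is the $h$-part of $\pi$.

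By Proposition 8 it suffices to show that $S$ has no sharp point.

Suppose that $\omega$ is sharp, and let $S'$ be the fiber of the projection through $\omega$. By Lemma 9(i), the tangent space of $S'$ contains all $(0,\delta)$ such that $\delta_h=0$ and $\delta_\sigma$ vanishes on $Z(x)$.

On $S'$ the map $h(x,\cdot)$ is fixed, and by Proposition 6 it has finitely many singular zeros. Hence $y(\cdot)$ and $K$ are constant on $S'$ near $\omega$. By interpolation, the map
$$S'\to(K^*)^I,\qquad\omega'\mapsto(\nabla_y\sigma_i|_K)_{i\in I},$$
is a submersion at $\omega$. Its image therefore contains a family in general position. This contradicts the choice of $S$. ∎

**Proposition 11.** *Under (a), (b), or (c), and for generic $(c,\pi)$, all active indices of all inner local minimizers are removable.*

*Proof.* Let $y$ be such an index, and let $r$ be the corank of $D_yh$. We use Propositions 6 and 10. In particular, $y$ is isolated in $Z(\bar x)$.

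*Case $r=0$.* Every FJ multiplier has $\alpha\ne0$. Lemma 4 applies with $\zeta=(0,-1,\dots,-1)$.

*Case $r=1$.* After a constant linear change of $h$, we have $\nabla_yh_p=0$, and $\nabla_yh_1,\dots,\nabla_yh_{p-1}$ are independent. Near $y$, the equations $h_1=\dots=h_{p-1}=0$ define a manifold $W$ with tangent space $K$. We claim that, after a possible change of the sign of $h_p$, the point $y$ is an isolated solution of the relaxed system
$$h_1=\dots=h_{p-1}=0,\qquad-h_p\ge0,\qquad\sigma\ge0.\tag{3}$$

Suppose first that some $\eta\in K$ has $\langle\nabla_y\sigma_i,\eta\rangle>0$ for all $i\in I$. In suitable coordinates on $W$, the set $W\cap\{\sigma>0\}$ is then the strict epigraph of a continuous function. So near $y$ it is connected, and it is dense in $W\cap\{\sigma\ge0\}$. Since $\bar x$ is feasible, $h_p$ has no zero on it, and we may assume $h_p>0$ there. Every nearby solution of (3) then has $h_p=0$ and lies in $Z(\bar x)$. This proves the claim in this situation.

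If there is no such $\eta$, the functionals $\nabla_y\sigma_i|_K$ are positively dependent. By general position, a minimal positive dependence involves $\dim K+1$ of them, and these positively span $K^*$. Then $y$ is already isolated in $W\cap\{\sigma\ge0\}$.

The equations in (3) have independent gradients, so the FJ multipliers of (3) form a pointed cone. Lemma 4, applied to (3), shows that $y$ is removable.

*Case $r\ge2$.* This does not occur under (a). For fixed $(x,y)$, the 2-jet of $F(x,\cdot)+\pi$ at $y$ depends affinely and surjectively on $\pi$. By Proposition 5(iii), for generic $\pi$ no such jet belongs to a given semialgebraic set of codimension greater than $n+m$. The conditions $h=0$, $g=0$, $r\ge2$ have codimension $p+1+2(q+2)=m+q+5$. So this case does not occur under (b) either.

Assume (c). By Lemma 4 it suffices to show that the cone of admissible multipliers is pointed.

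We have $|I|\le l+1\le q$ and $\dim K=q+r$. By general position, the $\nabla_y\sigma_i$, $i\in I$, are independent on $K$. Thus every FJ multiplier has the form $(\gamma,0)$, and
$$d:=\dim K_I=q+r-|I|\ge s+r-1.$$
For admissible $\gamma$, the form $\nabla^2_{yy}\langle\gamma,h\rangle$ has at most $r-1$ positive eigenvalues on $K_I$.

Suppose that the cone is not pointed. Take a shortest relation $\gamma_0+\dots+\gamma_t=0$ among admissible multipliers. They span a space $\Gamma$ of dimension $t$, where $1\le t\le r$. Write the corresponding forms on $K_I$ as $G_j^+-G_j^-$, with $G_j^\pm$ positive semidefinite and $\operatorname{rank}G_j^+\le r-1$.

The forms sum to zero. Hence on $\bigcap_j\ker G_j^+$ we have $\sum_jG_j^-=0$, and this intersection lies in every $\ker G_j^-$. So the forms belonging to $\Gamma$ have a common null space $E\subset K_I$ of dimension
$$e:=\max\{0,\ d-(t+1)(r-1)\}\ge s-t(r-1).$$

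We now count conditions on the jet.

* The equations $h=0$ and $\sigma_I=0$ give $p+|I|$ conditions, and corank $r$ gives $r(q+r)$.
* The spaces $\Gamma$ and $E$ depend on $t(r-t)+e(d-e)$ parameters.
* Given $\Gamma$ and $E$, the Hessians satisfy $t\,[e(e+1)/2+e(d-e)]$ independent linear conditions.

The resulting codimension cannot exceed $n+m$. With
$$\rho:=te(e+1)/2+(t-1)e(d-e)\ge e,$$
this gives $n\ge|I|+(r-1)q+r^2-t(r-t)+\rho$. Substituting $|I|=q+r-d$ and $d\le e+(t+1)(r-1)$, we obtain
$$n\ge rq+(r-t)^2+t+1+\rho-e>rq+\rho-e.\tag{4}$$

If $r\ge\sqrt s$, then (4) gives $n>q\sqrt s$. Now let $2\le r<\sqrt s$. For $t\ge2$ we have
$$\rho-e\ge ed\ge(s-r^2)s\ge(\sqrt s-r)s^{3/2}.$$
For $t=1$ we have
$$\rho-e=\frac{e(e-1)}2\ge\frac{(s-r)^2}2\ge\frac{s^2-2rs}2\ge\frac{(\sqrt s-r)s^{3/2}}2.$$
In both cases (4) yields $n>\sqrt s\,\min\{q,s^{3/2}/2\}$, contrary to (c). ∎

*Proof of Theorem 7.* Consider the pairs in $\mathcal M_0$ for which all active indices are removable and at least one is degenerate. For each pair choose a degenerate index $y(\omega)$. Choose also an FJ multiplier $\mu(\omega)$ whose support $J=\{i\mid\alpha_i>0\}$ is minimal. Partition the set of pairs into $C^1$ manifolds $S$ on which $y$ and $\mu$ are $C^1$ and on which $I$, $J$, and $\operatorname{rank}A_I$ are constant. We show that $S$ has no sharp point.

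Suppose that $\omega$ is sharp. By Lemma 9(ii), $(0,\delta)$ is tangent to $S$ whenever $\delta$ vanishes on $Z(x)$. Let $\dot y$ be the derivative of $y(\cdot)$ in this direction. Differentiating $h=0$, $\sigma_I=0$, and $\nabla_yL=0$ gives
$$\dot y\in K_I,\qquad\big(\nabla^2_{yy}L\,\dot y+D\delta(y)^T\mu\big)\big|_{K_J}=0.\tag{5}$$
The matrix $D\delta(y)$ is arbitrary, and $K_I\subset K_J$. Therefore $K_I=K_J$, and $\nabla^2_{yy}L$ is nonsingular on this space. We next show that $I=J$ and that $A_I$ has corank one.

Suppose first that $K_I\ne0$. If $A_I$ had corank at least two, there would be, locally on $S$, two independent $C^1$ families of linear relations among its rows. Differentiating both as in (5) would give a linear surjection from $K_I$ onto $K_I^*\times K_I^*$, which is impossible. So $A_I$ has corank one. Since $A_J$ has the same rank and has dependent rows, $I=J$.

Suppose next that $K_J=0$. Then $J\ne\emptyset$, because $m\ge p$. Minimality of $J$ implies that $D_yh$ has rank $p$. It also implies that $A_J$ has corank one, since a second relation could be used to shrink the support.

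The system $h=0$, $\sigma_J>0$ has no solution near $y$. Otherwise a limiting direction $\eta\ne0$ would satisfy $D_yh\,\eta=0$ and $D_y\sigma_J\,\eta\ge0$. As $\alpha_J>0$, this would force $\eta\in K_J$.

If there is $i\in I\setminus J$, take $\delta$ with only a $\sigma_i$-component, equal to $1$ at $y$ and to $0$ on the rest of $Z(x)$. By Lemma 9(i) and sharpness, $(0,\delta)$ is tangent to $S$. Differentiating $h=0$, $\sigma_J=0$ gives $\dot y=0$. Differentiating $\sigma_i=0$ then gives $1=0$. Hence $I=J$ in this case too.

Since $0\in I$, linear independence and strict complementarity hold in the lower level problem. As $y$ is a maximizer, the nonsingular form $\nabla^2_{yy}L$ on $K_I$ is negative definite. Thus $y$ is nondegenerate, a contradiction.

Propositions 8 and 11 now show that the reduction ansatz holds generically at all inner local minimizers. By Propositions 2 and 6, $M$ is locally described by at most $n$ inequalities with independent gradients. The classical KKT theorem completes the proof. ∎

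We turn to the converse. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$.

**Theorem 12** (stable failure of the KKT conditions). *Let $k\ge3$ be an integer with*
$$p\ge k,\qquad q\ge k(k-2),\qquad s\le k^2-3k+1,\qquad n\ge k(q+3).$$
*There is a problem (1) with polynomial data of degree at most two such that every problem sufficiently $C^2$-close to it on $\mathbb B\times\Omega$ has an inner local minimizer $\bar x\in\operatorname{int}\mathbb B$ that is not a KKT point. Moreover, $\bar x$ is a local minimizer of $f+\kappa\max\{\phi,0\}$ for some $\kappa>0$.*

The last property implies partial calmness as used in [3]. The smallest instance of the theorem is $(n,m,p,l)=(18,6,3,2)$.

We first construct the problem for $p=k$, $s=k^2-3k+1$, and $n=k(q+3)$. Put $\nu:=q-k(k-3)\ge k$. Let $e_j$ be the unit vectors of $\mathbb R^k$, and let $\mathbf 1=(1,\dots,1)$. Indices of $e_j$ and of the objects $H_j,b_j,z^j$ below are read modulo $k$.

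* Let $H_j:=\{w\in\mathbb R^k\mid w_j=0,\ \langle\mathbf 1,w\rangle=0\}$.
* Let $b_j\in\mathbb R^k$ have entry $k-1$ in position $j$, entry $0$ in position $j-1$, and entries $-1$ elsewhere. Then $\langle\mathbf 1,b_j\rangle=1$, and the $b_j$ are independent by diagonal dominance.
* For distinct $i,i'\le\nu$, choose $c_{ii'}=c_{i'i}\in\mathbb R^k$ with $\langle\mathbf 1,c_{ii'}\rangle=1$ and with entries $-1$ in positions $i$ and $i'$ modulo $k$.

Let $P_j$ be the projection onto $H_j$ along $\operatorname{span}\{e_j,b_{j+1}\}$. The index variable is
$$y=(u,z)\in\mathbb R^\nu\times H_1\times\dots\times H_k,$$
so that $m=\nu+k(k-2)=q+k$. Put $C:=\{y\mid u\ge0\}$ and
$$Q_\tau(y):=\sum_{j=1}^k|z^j|^2b_j+\sum_{i=1}^\nu\big(Ru_iz^i-u_i^2b_{i+1}-\tau u_i^2e_i\big)+R^2\sum_{i<i'}u_iu_{i'}c_{ii'}.$$

**Lemma 13.** *If $R$ is large, then $Q_\tau$ has no zero in $C\setminus\{0\}$ for any $\tau\in(0,1]$.*

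*Proof.* At a zero, summing the components gives
$$|z|^2+R^2\sum_{i<i'}u_iu_{i'}=(1+\tau)|u|^2.$$
So $u\ne0$, and we normalize the largest coordinate to be $u_i=1$. Let $j\equiv i\pmod k$, and put
$$\Delta:=\sum_{r\ne j,j+1}|z^r|^2+R^2\sum_{i'\ne i}u_{i'}.$$
Then $|z|^2\le2\nu$ and $\Delta\le2\nu$. With constants independent of $R$ and $\tau$,
$$0=Rz^j+|z^j|^2b_j+(|z^{j+1}|^2-1)b_{j+1}-\tau e_j+\sum_{r\ne j,j+1}|z^r|^2b_r+R^2\sum_{i'\ne i}u_{i'}c_{ii'}+O(\Delta/R).$$
Applying $P_j$ gives $|z^j|=O(\Delta/R)$ for large $R$. The $j$th component then reads
$$0=(k-1)|z^j|^2-\tau-\Delta+O(\Delta/R)=-\tau-\Delta\,(1+O(1/R)),$$
which is impossible. ∎

Fix such an $R$. The decision variable is $x=(w,B,a,a',\chi)$. Here $w\in\mathbb R^k$, $B:\prod_jH_j\to\mathbb R^k$ is linear, $a,a'\in\mathbb R^\nu$, and $\chi_i\in H_i$ for $i\le\nu$, with $\chi_i=0$ for $i\le k$. The dimension of $x$ is $k+km-k(k-2)=k(q+3)$. Define
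$$U(x)y:=Bz+\sum_{i=1}^\nu u_i(a_ie_i+a_i'b_{i+1}+\chi_i),\qquad\Phi_x^\tau(y):=Q_\tau(y)+U(x)y-w.$$

We say that a continuous map $\Phi$ has a *stable zero* if there is a compact set $T\subset\{u>0\}$ such that every continuous map uniformly close enough to $\Phi$ on $T$ vanishes somewhere in $T$. It is enough to find such a set in $C$, since it can then be shifted slightly into $\{u>0\}$. In particular, a nonsingular zero of the restriction of $\Phi$ to a $k$-dimensional disc in $C$ is stable.

**Lemma 14.** *Suppose that $\Phi^0_x$ has no stable zero. Then $a\le0$. If $a=0$, then $w=0$, $B=0$, $\chi=0$, and $a'\ge0$.*

*Proof.* Put $G(z):=\Phi^0_x(0,z)$. Its components are
$$G_j(z)=(k-1)|z^j|^2-\sum_{r\ne j,j+1}|z^r|^2+\sum_r\langle\beta_{jr},z^r\rangle-w_j,$$
where the vectors $\beta_{jr}\in H_r$ represent $B$.

*Step 1: zeros far from the origin.* Fix $i\le\nu$, let $j\equiv i$, and choose $i'\equiv j-1\pmod k$. Fix a unit vector $d\in H_{j+1}$ and arbitrary blocks $z^r$ for $r\ne j,j+1$. Set
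$$u_i=\lambda,\qquad u_{i'}=\theta,\qquad z^j=\zeta,\qquad z^{j+1}=(\lambda+\eta)d,$$
and let the other coordinates of $u$ be zero. Then $\Phi_x^0/\lambda$ is a polynomial in $(\zeta,\eta,\theta,1/\lambda)$. At $1/\lambda=0$ it equals
$$R\zeta+(2\eta+a_i')b_{j+1}+R^2\theta c_{ii'}+Bd+a_ie_j+\chi_i.\tag{6}$$
This is an affine bijection in $(\zeta,\eta,\theta)$. Hence for large $\lambda$ there is a nonsingular zero, and it converges to the zero of (6) as $\lambda\to\infty$.

Write $z_\lambda$ and $\theta_\lambda$ for its coordinates. The $j$th equation is
$$G_j(z_\lambda)+a_i\lambda=\theta_\lambda\,(R^2\lambda+O(1)).$$
If $\theta_\lambda>0$, the zero is stable. Therefore
$$G_j(z_\lambda)+a_i\lambda\le0\quad\text{for large }\lambda.\tag{7}$$
Dividing by $\lambda$ and varying $d$ gives $a_i+|\beta_{j,j+1}|\le0$. In particular, $a\le0$.

From now on let $a=0$. Then $\beta_{j,j+1}=0$, so $G_j$ does not depend on $z^{j+1}$. The zero of (6) has $\theta=0$ and
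$$\zeta=-(P_jBd+\chi_i)/R.\tag{8}$$
For $i\le k$ this vector is odd in $d$, so we can arrange $\langle\beta_{jj},\zeta\rangle\ge0$. Passing to the limit in (7) shows that $G_j(z)\le0$ whenever $z^j=0$. Completing squares, we get
$$G_j(z)=(k-1)|z^j|^2+\langle\beta_{jj},z^j\rangle-\sum_{r\ne j,j+1}|z^r-\beta_{jr}/2|^2-w_j',\qquad w_j'\ge0.$$

*Step 2: zeros on the face $u=0$.* Suppose that $(B,w)\ne0$. Then for some $j_0$, either $w'_{j_0}$ or one of the $\beta_{j_0r}$ is nonzero.

Choose unit vectors $\zeta^r\in H_r$ with $\langle\beta_{rr},\zeta^r\rangle=-|\beta_{rr}|$. Next, consider the vectors $\beta_{jr}$ with $j\ne r-1,r$. Choose a unit vector $d^r\in H_r$ such that $\mathbb R_+d^r$ contains none of the nonzero ones, and such that $\langle\zeta^r,d^r\rangle\ge0$ if one of them is zero. This is possible for $k\ge4$ because $\dim H_r\ge2$, and for $k=3$ because there is only one such $j$.

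Put $\varepsilon_{j_0}=\varepsilon$, $\varepsilon_{j_0+1}=\varepsilon^2$, and $\varepsilon_r=0$ otherwise. Consider the points
$$z^r=\varepsilon_r\zeta^r+\rho_rd^r,\qquad\rho\ge0,\quad\sum_r\rho_r\le\bar\rho.$$
For small $\varepsilon$ and $r\ne j,j+1$, we have $|z^r-\beta_{jr}/2|\ge\varepsilon_r$. If $\beta_{jr}\neq0$, this distance is also bounded below by a positive constant.

On the facet $\rho_j=0$ it follows that
$$G_j\le(k-1)\varepsilon_j^2-\sum_{r\ne j,j+1}\varepsilon_r^2,$$
which is negative for $j\ne j_0$. By the choice of $j_0$, we also have $G_{j_0}<0$ on the facet $\rho_{j_0}=0$ for small $\varepsilon$. On the facet $\sum_r\rho_r=\bar\rho$, we have $\langle\mathbf 1,G\rangle=|z|^2+O(|z|+1)>0$ for large $\bar\rho$.

Thus $G$ points strictly outward on each facet of the simplex. The same holds for every map close to $G$, and every such map has a zero by Brouwer's theorem. This contradicts the hypothesis, so $B=0$ and $w=0$.

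Return to (7) and (8) with $i>k$ and with the free blocks equal to zero. They give $(k-1)|\chi_i|^2/R^2\le0$. Hence $\chi=0$.

*Step 3: zeros near the origin.* Suppose that $a_i'<0$, and let $j\equiv i$. Let $u_i=\lambda>0$ be the only nonzero coordinate of $u$. Then
$$\Phi_x^0=\sum_r|z^r|^2b_r+R\lambda z^j+(a_i'\lambda-\lambda^2)b_{j+1}.$$
Put $\rho_j=k-2$, $\rho_r=k-1$ for $r\ne j,j+1$, and choose $\rho_{j+1}$ so that $\sum_r\rho_r=0$. Then $\zeta:=-\sum_r\rho_rb_r$ is a nonzero element of $H_j$. With $\theta:=R\lambda\rho_j/|\zeta|^2$, take
$$z^j=\theta\zeta,\qquad|z^r|^2=R\lambda\theta\rho_r\quad(r\ne j,j+1),\qquad|z^{j+1}|^2=R\lambda\theta\rho_{j+1}+\lambda^2-a_i'\lambda.$$
The last number is positive for small $\lambda$. Since $|z^j|^2=R\lambda\theta\rho_j$, this point is a zero.

The radial derivative in the block $z^r$, $r\ne j$, is $2|z^r|^2b_r$. Modulo these vectors, the radial derivative in $z^j$ is $|z^j|^2b_j$. So the zero is stable, a contradiction. Hence $a'\ge0$. ∎

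*Proof of Theorem 12.* Put $\|x\|:=|w|^{1/2}+|(B,a,a',\chi)|$. The points with $\|x\|=1$ for which $\Phi_x^0$ has no stable zero form a compact set. On this set $-\sum a_i\ge0$, and $\sum a_i'\ge1$ wherever $\sum a_i=0$, by Lemma 14. Hence there are $\Lambda,\theta_0>0$ such that
$$\ell(x):=\sum_ia_i'-\Lambda\sum_ia_i>\theta_0$$
on this set.

By compactness there are a compact set $T\subset\{u>0\}$ and $\varepsilon_0>0$ with the following property:

> (∗) If $\|x\|=1$ and $\ell(x)\le\theta_0$, then every continuous map within $2\varepsilon_0$ of $\Phi_x^0$ on $T$ has a zero in $T$.

Fix $\tau\in(0,1]$ with $|Q_\tau-Q_0|<\varepsilon_0$ on $T$. Our problem is
$$f=\ell,\qquad h(x,y)=\Phi_x^\tau(y),\qquad\sigma(x,y)=u.$$
It has $l=\nu-1$, as required.

Let $\tilde f,\tilde h,\tilde\sigma$ be within $\varepsilon$ of these data in $C^2$. Near the origin we use $(\tilde\sigma(x,y),z)$ as new coordinates for $y$, so that $\tilde\sigma=u$. This changes $\tilde h$ by $O(\varepsilon)$ in $C^2$. It does not affect (2), because $\nabla_yL=0$ for FJ multipliers.

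The map $(x,z)\mapsto(h,D_yh)(x,0,z)$ acts between spaces of dimension $k+km$. Its derivative at the origin is injective: the $u_i$-columns with $i\le k$ determine $z$, and then $h$ and $D_yh$ determine $x$. So the perturbed map has a zero $(\bar x,\bar z)=O(\varepsilon)$, which we translate to the origin. Taylor's formula gives
$$\tilde h(x,y)=Q_\tau(y)+U(x)y-\tilde w(x)+O\big(\varepsilon(|x||y|+|y|^2)\big),\qquad\tilde w(x)=w+O(\varepsilon|x|).\tag{9}$$

*Feasibility.* By Lemma 13, $|Q_\tau(y)|$ is at least a positive multiple of $|y|^2$ on $C$. Together with (9) near the origin and compactness elsewhere in $\Omega$, this shows that $Z(\bar x)=\{0\}$ for small $\varepsilon$. Since $\tilde g=0$ at this index, $\bar x$ is feasible and inner.

*Minimality.* Let $x\ne0$ be small. Let $x'$ be $x$ with $w$ replaced by $\tilde w(x)$, and put $t:=\|x'\|$. Then $t>0$ and $|x|\le4t$. Define
$$\hat x:=\big(\tilde w(x)/t^2,\ (B,a,a',\chi)/t\big).$$
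Then $\|\hat x\|=1$ and $\ell(x)=t\ell(\hat x)$. By (9),
$$t^{-2}\tilde h(x,ty)=\Phi^\tau_{\hat x}(y)+O(\varepsilon)\quad\text{on }T.$$

If $\ell(x)\le\theta_0t$, then (∗) gives $y\in T$ with $ty\in Y(x)$. Hence $\phi(x)\ge t\min_Tu_1>0$, while $\tilde f(x)-\tilde f(0)=O(t)$. If instead $\ell(x)>\theta_0t$, then
$$\tilde f(x)-\tilde f(0)=\ell(x)+O(\varepsilon|x|)>0.$$
Thus $\bar x$ is a local minimizer of $\tilde f+\kappa\max\{\phi,0\}$ for large $\kappa$, and hence of the GSIP. The neighborhood and $\kappa$ do not depend on the perturbation.

*Absence of multipliers.* At the only active index, $D_y\tilde h=0$ and the gradients $\nabla_y\tilde\sigma_i$ are independent. So every FJ multiplier has $\alpha=0$, and $\nabla_xL$ lies in the row space of $D_x\tilde h$. This row space is $O(\varepsilon)$-close to the space of the coordinates $w$. But $\nabla\tilde f$ is $O(\varepsilon)$-close to $\nabla\ell$, which is nonzero and orthogonal to that space. Hence (2) is impossible.

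*The remaining dimensions.* To increase $l$, add the constraints $-1\le0$. To increase $p$ with $q$ fixed, add variables $y'$ and equations $y'=0$. After a perturbation, the left sides of these equations serve as further coordinates, and the argument is unchanged.

To increase $n$, add variables $x''$ and add $|x''|^2$ to $f$. For each $|x''|\le1/2$, the argument above yields a point $\bar x(x'')$ that depends continuously on $x''$. The function $\tilde f(\bar x(x''),x'')=|x''|^2+O(\varepsilon)$ attains its minimum at an interior point. By the uniformity noted above, this gives a local minimizer of the penalized function and of the whole problem. The components of (2) belonging to the original variables still fail there. ∎

Let $n^*(m,p,l)$ be the least $n$ for which there is a nonempty open set of data, in the $C^2$ norm on $\mathbb B\times\Omega$, each having an inner local minimizer in $\operatorname{int}\mathbb B$ that is not a KKT point. Put $n^*=\infty$ if there is no such $n$.

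**Corollary 15.**

(i) *If $p\le1$, then $n^*=\infty$.*

(ii) *If $p\ge3$, $q\ge3$, and $s\le1$, then $q+4<n^*\le3q+9$.*

(iii) *If $s\ge\max\{1,(2q)^{2/3}\}$, $p\ge\sqrt s+3$, and $l\ge4\sqrt s+3$, then*
$$q\sqrt s<n^*\le(\sqrt s+3)(q+3).$$

*Proof.* A nonempty open set of data contains polynomial data together with all their small perturbations $P(c,\pi)$. So (i) and the lower bounds follow from Theorem 7. In (iii) we use that $s^2/2\ge q\sqrt s$.

The upper bound in (ii) is Theorem 12 with $k=3$. For (iii), let $k\ge3$ be the least integer with $k^2-3k+1\ge s$. Then $k\le\sqrt s+3\le p$ and
$$k(k-2)\le s+4\sqrt s+3\le q,$$
so Theorem 12 applies. ∎

These results do not decide whether $n^*$ is finite for $p=2$. Outside the ranges in Corollary 15, they do not in general determine the order of $n^*$.
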